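# One Recoverable Temperature: Minimax Policy Learning from Class-Level Plackett–Luce Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

If a judge ranks responses but only their classes are recorded, can any learner recover the class masses of the KL-optimal policy? We answer this for a Plackett–Luce judge of scale one, freshly drawn representatives, and unknown class-dependent reward laws. Lower bounds use $n$ equally likely classes.

Recovery is possible in general only when the KL coefficient is $\beta=1$. For $\beta\ne1$ and small within-class reward deviations $h$, the minimax regret is $\Theta(h^4)$, even given the exact ranking law of every slate. At $\beta=1$, no fixed slate size gives zero minimax regret, but growing slates do.

We then determine the cost at $\beta=1$. Suppose the exponentiated rewards are at least one and have exponential tails of scale $\Lambda\ge3$. With $N$ adaptively chosen slates of size at most $K$, the minimax regret has order
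$$\frac nN\Big(e^{\Theta(\Lambda L^2/K)}-1\Big),\qquad L=\log\frac{NK}{n\Lambda},$$
provided $L\ge25$ and $K\ge800\Lambda L$. An optimal learner extrapolates class frequencies from the top ranks to rank zero. For bounded rewards the upper bound persists, while our lower bound has $L$ in place of $L^2$.

## 1 Introduction

Discarding the identity of a response can destroy information that no optimizer gets back. Anonymous (2026) studied this loss for direct preference optimization (DPO) and showed that a policy can fit all class-level comparisons while misallocating its mass. Their sharp rates concern DPO-type optimizers, mainly on paths and cycles whose classes share one translated reward law. Two questions remain. With unknown class-dependent laws, could better queries or another algorithm recover the target? If so, with how much data?

A model leaderboard illustrates the setting. Several systems each generate a text, a judge orders the texts, and the log keeps only the system names and the order. A router trained on this log should give system $z$ the mass that KL-regularized optimization over all texts would give it. The recovery question is
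$$\text{class-level rankings}\quad\overset{?}{\Longrightarrow}\quad p_\beta(z)\propto\rho_z\,\mathbb E\big[e^{r(Y)/\beta}\mid z\big].\tag{1}$$
We allow arbitrary slates, full rankings, adaptive designs, and arbitrary algorithms.

**Identification, recovery, and cost.** Theorem 1 shows that (1) holds in general exactly when $\beta$ equals the judge's scale. At any other coefficient, with small within-class variation, unlimited ranking data improve on pairwise DPO by at most a constant factor in the worst case. Theorem 2 shows that $\mathbb Ee^r$ is the only expected utility whose order the rankings always reveal. At the matched coefficient, Proposition 1 gives an explicit learner, and Theorem 3 proves it optimal under exponential tails. For fixed $n$ and $\Lambda$, slates of order $\log^2N$ are then necessary and sufficient for regret $O(1/N)$. The appendices contain the proofs.

## 2 Related Literature

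**Aggregation and heterogeneity.** The pairwise experiment and the regret come from Anonymous (2026), who analyze DPO (Rafailov et al., 2023). Their Lemma B.9 contains two tied classes with unequal target masses, so an obstruction for pairs is already implicit there. Shirali et al. (2025) and Gölz et al. (2025) give pairwise obstructions for heterogeneous annotators. In some structured models, triples restore identification (Chidambaram et al., 2025; Cherapanamjeri et al., 2025). Our obstruction for $\beta\neq1$ survives every slate size. Han et al. (2026) treat finite-data design when the model is correctly specified.

**Random strengths and time changes.** Our clocks form a frailty model. In duration analysis, it is classical that frailty is confounded with a change of time, and that a finite mean permits identification near time zero (Elbers & Ridder, 1982; Ridder, 1990). We use both ideas. Yellott (1977) studies related equivalences of choice models. Here no durations are observed, and the finite resolution of a ranking determines the rate.

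**Large slates and extrapolation.** The winner of $K$ reference draws is a soft best-of-$K$ sample, for which Verdun et al. (2025, Thm. 1) bound the KL error by $O(1/K)$. Our population error is exponentially small in $K/\Lambda$. Extrapolating bias away goes back at least to Quenouille (1956). The closest estimator is the "0-nearest neighbour" of Okuno & Shimodaira (2020). Coppersmith & Rivlin (1992) and Demanet & Townsend (2019) study the instability of polynomial fits on equispaced points. Chierichetti et al. (2024) use polynomial approximation to predict large slates from small ones. Our contribution is the matching rate for policy recovery, including a lower bound against adaptive full rankings.

## 3 Main Results

### 3.1 Experiment, target, and learner

A finite response set is partitioned into $n\ge2$ classes. It carries a reward $r$ and a positive reference $\pi_{\rm ref}$ with known class masses $\rho_z$. The *strength* of class $z$ is the random variable $X_z=e^{r(Y)}$, where $Y\sim\pi_{\rm ref}(\cdot\mid z)$. An experiment is thus a list of $n$ unknown, finitely supported laws on $(0,\infty)$.

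The maximizer of $\mathbb E_\pi r-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})$ has class marginal $p_\beta$. The target and regret are
$$p_\beta(z)\propto\rho_z\,\mathbb EX_z^{1/\beta},\qquad \mathrm{Reg}_\beta(p)=\beta\,\mathrm{KL}(p\|p_\beta).$$

A *slate* is a list of classes, with repetitions allowed. Each position $i$ receives a fresh independent strength $X_i$ from its class. The judge sorts the *clocks*
$$T_i=E_i/X_i,\qquad E_i\overset{\rm iid}{\sim}\mathrm{Exp}(1),$$
in increasing order. This is the Plackett–Luce model, and it is Bradley–Terry for pairs. The learner sees only the ranking of the positions.

For a family $\mathcal F$ of experiments with uniform $\rho$, we use two minimax values.

- $\mathcal R^{\rm pop}_{K,\beta}(\mathcal F)$ is the minimax regret given the exact ranking law of every slate of size at most $K$. The value $K=\infty$ allows all finite slates.
- $\mathcal R_{N,K}(\mathcal F)$ is the minimax expected regret at $\beta=1$ from $N$ ranked slates of size at most $K$. The learner may be adaptive and randomized.

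### 3.2 Only one temperature survives aggregation

Put $m_z=\mathbb E\log X_z$. Let $\mathcal S_h$ contain the experiments with $|\log X_z-m_z|\le h$ for every $z$ and $\max_z m_z-\min_zm_z\le1$.

**Theorem 1 (Identification dichotomy).** *For each $\beta>0$ there are $c_\beta,C_\beta>0$ and $h_\beta\in(0,1]$ such that the following hold for all $n\ge2$ and $0<h\le h_\beta$.*

*(i) If $K=2$, or if $\beta\ne1$ and $2\le K\le\infty$, then*
$$c_\beta h^4\le\mathcal R^{\rm pop}_{K,\beta}(\mathcal S_h)\le C_\beta h^4.$$
*DPO on a star attains the upper bound. The lower bound uses two experiments whose observed ranking laws are all fitted exactly by one Plackett–Luce model on the classes.*

*(ii) At $\beta=1$, the value is positive for every finite $K$ and zero for $K=\infty$.*

The mechanism is a branching step. Replace an integer strength $a$ by a sum of $a$ independent copies of a positive variable $\xi$. Every clock undergoes the same monotone change of time, so no ranking law moves. All mean strengths are multiplied by $\mathbb E\xi$, which preserves $p_1$. Other moments change by class-dependent factors.

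The ambiguity can be large outside $\mathcal S_h$. Let $\alpha=1/\beta>1$ and start from constant integer strengths $a_z$. Take $\xi=B$ with probability $B^{-(1+\alpha)/2}$ and $\xi=1$ otherwise. As $B\to\infty$, the $\alpha$th moment is asymptotic to $a_zB^{(\alpha-1)/2}$. Identical data are therefore compatible with the target $\propto\rho_za_z^{1/\beta}$ and with targets approaching $\propto\rho_za_z$.

**Theorem 2 (The only revealed utility).** *Let $u:\mathbb R\to\mathbb R$ be continuous and strictly increasing. The ranking laws of all slates determine the sign of $\mathbb Eu(\log X_1)-\mathbb Eu(\log X_2)$ in every two-class experiment if and only if $u(r)=a+be^r$ with $b>0$.*

In particular, the rankings need not reveal which class has the higher mean reward.

### 3.3 Recovery by extrapolation to rank zero

Now fix $\beta=1$. For $\Lambda\ge3$, define
$$\mathcal E_\Lambda:\ X_z\ge1,\ \ \mathbb E[X_ze^{X_z/\Lambda}]\le2\,\mathbb EX_z\ \ \text{for all }z;\qquad\quad \mathcal B_\Lambda:\ 1\le X_z\le\Lambda\ \ \text{for all }z.$$
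In $\mathcal E_\Lambda$, strength has an exponential tail under the optimal policy within each class. The family $\mathcal B_\Lambda$ has rewards in $[0,\log\Lambda]$, and $\mathcal B_\Lambda\subset\mathcal E_{2\Lambda}$.

Fix integers $D\le J\le K$. Let $c_1,\dots,c_J$ be the weights of least Euclidean norm satisfying
$$\sum_{j=1}^Jc_jP(j)=P(0)\quad\text{for every polynomial }P\text{ of degree}<D.\tag{2}$$
The *rank-zero learner* fills $N$ slates of size $K$ with independent classes drawn from $\rho$. Let $\hat q_j(z)$ be the fraction of slates in which rank $j$ belongs to class $z$. The output is
$$\hat p(z)\propto\Big(\sum_{j=1}^Jc_j\hat q_j(z)\Big)_+ .$$
For $J=D=2$, the sum is twice the winner frequency minus the runner-up frequency.

**Proposition 1 (Rank-zero guarantee).** *For any positive $\rho$, any experiment in $\mathcal E_\Lambda$, and $2\le2D\le J\le K/(48\Lambda)$,*
$$\mathbb E\,\mathrm{Reg}_1(\hat p)\le\big(e^{2D^2/J}-1\big)\Big(\frac{3n}N+100\,J\,9^{-D}\Big).$$

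The target is the class law of a clock that rings at time zero. Up to an exponentially small error, the class law at rank $j$ is a polynomial in $j$ whose value at $j=0$ is that target. Taking $N\to\infty$ and the largest permitted $J$ and $D$ gives population regret at most $Ce^{-cK/\Lambda}$ for $K\ge96\Lambda$.

### 3.4 The sharp tradeoff between slate size and sample size

**Theorem 3 (Minimax rate).** *There are universal $c,C>0$ with the following property. Let $n\ge2$, $\Lambda\ge3$, $L=\log\frac{NK}{n\Lambda}\ge25$, and $K\ge800\Lambda L$. Then*
$$c\,\frac nN\big(e^{c\Lambda L^2/K}-1\big)\le\mathcal R_{N,K}(\mathcal E_\Lambda)\le C\,\frac nN\big(e^{C\Lambda L^2/K}-1\big).$$
*The rank-zero learner attains the upper bound for every $\rho$. The same upper bound holds on $\mathcal B_\Lambda$, where*
$$\mathcal R_{N,K}(\mathcal B_\Lambda)\ge c\,\frac nN\big(e^{c\Lambda L/K}-1\big).$$

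For $K\ge\Lambda L^2$, the rate on $\mathcal E_\Lambda$ is $n\Lambda L^2/(NK)$, so only the total number of ranked responses matters. Below this size, the factor multiplying $n/N$ grows exponentially in $\Lambda L^2/K$.

The lower bound rests on a contraction inequality for order statistics (Lemma A.4). A linear filter with parameter $\lambda$ keeps the value of a perturbation at time zero, which governs its effect on the target. It divides the perturbation's visibility in rankings by at least $1+\lambda/K$. We apply order $L$ such filters, with $\lambda=\Lambda,2\Lambda,\dots$.

**Corollary 1 (Slate thresholds).** *Fix $n$ and $\Lambda$, and let $K=K_N$ as $N\to\infty$. Then*
$$\mathcal R_{N,K}(\mathcal E_\Lambda)\le N^{-1+o(1)}\iff K/\log N\to\infty,$$
$$\mathcal R_{N,K}(\mathcal E_\Lambda)=O(1/N)\iff K=\Omega(\log^2N).$$

By comparison, the winner frequency generally has the order-$1/K$ bias of a ratio estimator. It needs $K$ of order $\sqrt N$ for regret $O(1/N)$.

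## 4 Discussion

**What a designer can change.** If the judge uses strengths $e^{r/t}$, rescaling the reward turns the condition $\beta=1$ into $\beta=t$. When the judge's temperature is adjustable, matching it to the KL coefficient makes the target recoverable. Otherwise, even an exact fit on every slate does not certify the policy.

**Scope and open cases.** Representatives are drawn afresh from the reference conditionals. Protocols that reuse a text are outside the model. For bounded rewards, the slate size needed for regret $O(1/N)$ lies between orders $\log N$ and $\log^2N$, and we do not close this gap. We also do not determine the exact rate when $K$ is much smaller than $\Lambda L$. The learner needs an upper bound on $\Lambda$, and the numerical constants are conservative.

## References

- Aczél, J. (1966). *Lectures on Functional Equations and Their Applications.* Academic Press.
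- Anonymous (2026). Perfect preference fit, wrong policy: Limits of DPO under aggregation. Submitted to ICLR 2027.
- Borwein, P., & Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities.* Springer.
- Cherapanamjeri, Y., Daskalakis, C., Farina, G., & Mohammadpour, S. (2025). Learning correlated reward models: Statistical barriers and opportunities. Preprint.
- Chidambaram, K., Seetharaman, K. V., & Syrgkanis, V. (2025). Direct preference optimization with unobserved preference heterogeneity: The necessity of ternary preferences. Preprint.
- Chierichetti, F., Giacchini, M., Kumar, R., Panconesi, A., & Tomkins, A. (2024). Tight bounds for learning RUMs from small slates. *NeurIPS.*
- Coppersmith, D., & Rivlin, T. J. (1992). The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.* 23.
- Demanet, L., & Townsend, A. (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.* 19.
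- Elbers, C., & Ridder, G. (1982). True and spurious duration dependence. *Rev. Econ. Stud.* 49.
- Gölz, P., Haghtalab, N., & Yang, K. (2025). Distortion of AI alignment. arXiv:2505.23749.
- Han, J., Goyal, V., & Ma, W. (2026). Which pairs to compare for LLM post-training? arXiv:2606.19607.
- Okuno, A., & Shimodaira, H. (2020). Extrapolation towards imaginary 0-nearest neighbour and its improved convergence rate. *NeurIPS.*
- Quenouille, M. H. (1956). Notes on bias in estimation. *Biometrika* 43.
- Rafailov, R., et al. (2023). Direct preference optimization. *NeurIPS.*
- Ridder, G. (1990). The non-parametric identification of generalized accelerated failure-time models. *Rev. Econ. Stud.* 57.
- Shirali, A., et al. (2025). Direct alignment with heterogeneous preferences. arXiv:2502.16320.
- Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. AMS.
- Verdun, C. M., Oesterling, A., Lakkaraju, H., & Calmon, F. P. (2025). Soft best-of-n sampling for model alignment. arXiv:2505.03156.
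- Yellott, J. I. (1977). The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *J. Math. Psych.* 15.

## A Lemmas

**Lemma A.1 (Branching).** *Suppose all $X_z$ are integer-valued. Let $\tilde X_z=\xi_1+\dots+\xi_{X_z}$, where the $\xi_i$ are independent copies of a positive, finitely supported $\xi$, independent of $X_z$. The two experiments have the same ranking law on every slate.*

*Proof.* The function $\psi(t)=-\log\mathbb Ee^{-t\xi}$ is an increasing bijection of $[0,\infty)$, and
$$\Pr(\tilde T_z>t)=\mathbb Ee^{-t\tilde X_z}=\mathbb Ee^{-\psi(t)X_z}=\Pr(T_z>\psi(t)).$$
Thus $\psi(\tilde T_z)$ has the law of $T_z$. Applying $\psi$ to all clocks preserves their order. □

**Lemma A.2 (Extrapolation weights).** *If $2D\le J$, the weights (2) satisfy $\sum_jc_j^2\le e^{2D^2/J}-1$.*

*Proof.* Let $\Delta$ be the forward difference. The discrete Chebyshev polynomials $t_m(x)=m!\,\Delta^m\big[\binom xm\binom{x-J}m\big]$ have degree $m$ and are orthogonal on $\{0,\dots,J-1\}$, with
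$$\|t_m\|^2=\frac{J}{2m+1}\prod_{i=1}^m(J^2-i^2)$$
(Szegő, 1975, §2.8). At $x=-1$ only one term of the difference survives, so $|t_m(-1)|=\prod_{i=1}^m(J+i)$. The least-norm weights are $c_j=\sum_{m<D}t_m(-1)t_m(j-1)/\|t_m\|^2$. Hence
$$\sum_jc_j^2=\sum_{m<D}\frac{2m+1}J\prod_{i=1}^m\frac{J+i}{J-i}=\prod_{m<D}\Big(1+\frac{2m+1}{J-m}\Big)-1,$$
where the second equality telescopes. Now use $J-m\ge J/2$. □

**Lemma A.3 (The class law near time zero).** *Take an experiment in $\mathcal E_\Lambda$ and write $p=p_1$. Draw $Z\sim\rho$ and its clock $T$. Let $F$ be the distribution function of $T$, and put $U=F(T)$. Then $\Pr(Z=z\mid U=u)=p_zg_z(u)$, where, with $s=-\log(1-u)$:*

*(a) $g_z(0)=1$, and $\log g_z$ is $\Lambda$-Lipschitz in $s$.*

*(b) For every $D\ge1$, some polynomial $P$ of degree $<D$ has $P(0)=1$ and $|g_z(u)-P(u)|\le7e^{\Lambda s}(8\Lambda u)^D$ on $[0,1)$.*

*Proof.* Put $G_z(t)=\mathbb E[X_ze^{-tX_z}]/\mathbb EX_z$, $G=\sum_zp_zG_z$, and $\bar x=\sum_z\rho_z\mathbb EX_z\ge1$. The joint density of $(Z,T)$ is $\bar xp_zG_z(t)$. Therefore $F'=\bar xG$ and $g_z=(G_z/G)\circ F^{-1}$. Both $G_z$ and $G$ are Laplace transforms of laws under which $\mathbb Ee^{X/\Lambda}\le2$.

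(a) The tilted mean $-(\log G_z)'(t)$ is nonnegative and nonincreasing. By Jensen's inequality it is at most $\Lambda\log2$ at zero. The same holds for $G$, so $|(\log(G_z/G))'|\le\Lambda$. Also $ds/dt=F'/(1-F)\ge1$, since all strengths are at least one.

(b) For complex $|t|\le1/(2\Lambda)$, Jensen's inequality gives $|G_z-1|,|G-1|\le\sqrt2-1<1/2$. Hence $|G_z/G|\le3$ and $|F(t)/\bar x-t|\le|t|/2$.

By Rouché's theorem, $F(t)=u$ has exactly one root in this disc whenever $|u|<1/(4\Lambda)$. The root is analytic in $u$ and real for real $u$. Thus $g_z$ extends analytically to $|u|<1/(4\Lambda)$ with $|g_z|\le3$, and its $m$th Taylor coefficient has modulus at most $3(4\Lambda)^m$.

Let $P$ be the Taylor polynomial of degree $D-1$. If $8\Lambda u\le1$, the remainder is at most $6(4\Lambda u)^D$. If $8\Lambda u>1$, then $|P(u)|\le3\sum_{m<D}2^{-m}(8\Lambda u)^m\le6(8\Lambda u)^D$, while $g_z\le e^{\Lambda s}$ by (a). □

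For the remaining lemmas, $\mathbb E_0$ denotes expectation under independent $\mathrm{Exp}(1)$ clocks. With $T_{(1)}<\dots<T_{(k)}$ the order statistics of $k$ such clocks, define
$$\|f\|_k^2=\frac1k\sum_{j=1}^k\big(\mathbb E_0f(T_{(j)})\big)^2.$$
Jensen's inequality gives $\|f\|_k^2\le\mathbb E_0f(T)^2\le\int_0^\infty f^2$.

**Lemma A.4 (Contraction in rankings).** *Let $g$ be bounded and continuous, let $\lambda>0$, and put $f(t)=g(t)+\lambda\int_0^tg$. Then $\|f\|_k^2\ge(1+\lambda/k)\|g\|_k^2$.*

*Proof.* Put $a_j=\mathbb E_0\int_0^{T_{(j)}}g$, $a_0=0$, $b_j=\mathbb E_0g(T_{(j)})$, and $\kappa_j=k-j+1$. With $T_{(0)}=0$, the spacing $T_{(j)}-T_{(j-1)}$ is exponential of rate $\kappa_j$ and independent of $T_{(j-1)}$. Integration by parts gives $b_j=\kappa_j(a_j-a_{j-1})$. Summation by parts then gives
$$2\sum_ja_jb_j=\sum_j\kappa_j(a_j-a_{j-1})^2+\sum_j\kappa_j(a_j^2-a_{j-1}^2)=\sum_j\frac{b_j^2}{\kappa_j}+\sum_ja_j^2\ge\frac1k\sum_jb_j^2.$$
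Expanding $\sum_j(b_j+\lambda a_j)^2$ finishes the proof. □

Given an integer $d\ge1$ and $\lambda>0$, write
$$M=\lambda d^2,\qquad\Pi=\prod_{l=1}^d(1+l\lambda/K).$$

**Lemma A.5 (A nearly invisible perturbation).** *There is a real exponential sum $\varphi(t)=\sum_{l=1}^{2d}a_le^{-l\lambda t}$ with*
$$\varphi(0)=1,\qquad\sum_l|a_l|\le60^d,\qquad\int_0^\infty\varphi^2\le\frac1M,\qquad\|\varphi\|_k^2\le\frac1{M\Pi}\quad(k\le K).$$

*Proof.* Define exponential sums $f_0,\dots,f_d$ by their Laplace transforms:
$$\hat f_0(s)=1-\prod_{l=d+1}^{2d}\frac{s-l\lambda}{s+l\lambda},\qquad\hat f_l(s)=\frac s{s+l\lambda}\,\hat f_{l-1}(s).$$
Here $f_0$ is the classical Müntz reproducing kernel (see Borwein & Erdélyi, 1995). Computing $\lim_{s\to\infty}s\hat f_l(s)$ shows that every $f_l(0)$ equals $M_0=\lambda d(3d+1)\ge M$.

The function $f_0$ combines $e^{-l\lambda t}$ for $d<l\le2d$, and $\hat f_0(l\lambda)=1$ for these $l$. Therefore $\int f_0^2=f_0(0)=M_0$. Each factor $s/(s+l\lambda)$ has modulus at most one on the imaginary axis, so Plancherel's theorem gives $\int f_d^2\le M_0$. Since $f_{l-1}=f_l+l\lambda\int_0^tf_l$, Lemma A.4 gives $\|f_d\|_k^2\le M_0/\Pi$. Put $\varphi=f_d/M_0$.

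It remains to bound the coefficients. We have
$$\hat f_d(\lambda w)=\frac{w^d\big[\prod_{l=d+1}^{2d}(w+l)-\prod_{l=d+1}^{2d}(w-l)\big]}{\prod_{l=1}^{2d}(w+l)}.$$
At each pole $w=-l$, the numerator has modulus at most $2(8d^2)^d$. The other denominator factors have product $\pm(l-1)!\,(2d-l)!$. Using $(2d)!\ge(2d/e)^{2d}$,
$$\sum_l|a_l|\le\frac{\lambda}{M_0}\cdot\frac{2(8d^2)^d\,2^{2d-1}}{(2d-1)!}\le\frac{2d\lambda}{M_0}(8e^2)^d\le60^d.\qquad\square$$

**Lemma A.6 (Two hard laws).** *Suppose $M\ge1$, $\lambda d\le K$, and $0<\varepsilon\le e^{-12d}$. Put $x_l=1+l\lambda$ and, using the positive and negative parts of $a_l$, define*
$$\nu_\pm=\delta_1+\varepsilon\sum_{l=1}^{2d}\frac{(a_l)_\pm}{x_l}(\delta_{x_l}-\delta_1).$$
*These are probability laws whose means lie in $[1,2]$ and differ by at least $\varepsilon/4$. Suppose each position of a slate of size $k\le K$ has law $\nu_+$ or $\nu_-$. Switching the laws at $m$ positions changes the ranking law by KL divergence at most $12m\varepsilon^2/(M\Pi)$.*

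*Proof.* Put $\zeta=60^d\varepsilon$, so that $\zeta d^2\le1/2$. The mass moved from $1$ is at most $\zeta/(1+\lambda)<1$. The clock density under $\nu_\pm$ is $e^{-t}(1+y_\pm(t))$, where
$$y_\pm(t)=\varepsilon\sum_l(a_l)_\pm\big(e^{-l\lambda t}-1/x_l\big).$$
Directly, and by Minkowski's inequality,
$$\mathbb E_0y_\pm=0,\qquad y_\pm\ge-\frac{\zeta}{1+\lambda},\qquad\mathbb E_0y_\pm^2\le v:=\frac{\zeta^2}\lambda.$$
The difference is $y=y_+-y_-=\varepsilon(\varphi-\mathbb E_0\varphi)$. The means of the laws are $1+y_\pm(0)\in[1,1+\zeta]$. Cauchy–Schwarz gives $|\mathbb E_0\varphi|\le(2M)^{-1/2}<3/4$, so $y(0)\ge\varepsilon/4$.

*Case $K>M$.* Here $\Pi\le e^{M/K}\le e$. Revealing the clocks can only increase KL divergence. Bounding it by $\chi^2$ at each switched position gives at most $2m\,\mathbb E_0y^2\le2m\varepsilon^2/M$, which suffices.

*Case $K\le M$.* We may assume $k\ge2$. Note that $k/\lambda\le d^2$. Let $\ell=\prod_i(1+y_i(T_i))$ and $\ell'=\prod_i(1+y_i'(T_i))$ be the two likelihood ratios against independent unit clocks. Both are at least $1-\zeta d^2\ge1/2$. Writing $R$ for the ranking,
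$$\mathrm{KL}\le\chi^2\le2\,\mathbb E_0\big[\mathbb E_0(\ell-\ell'\mid R)^2\big].\tag{3}$$
Expand $\ell-\ell'=H_1+H_2$. Here $H_1=\sum\pm y(T_i)$ runs over the switched positions, and $H_2$ collects the products with at least two factors.

Under $\mathbb E_0$, the ranking is uniform and independent of the order statistics. The variables $\mathbb E_0(y(T_i)\mid R)$ are therefore exchangeable and sum to zero. Their variance is
$$w=\|y\|_k^2\le\varepsilon^2\|\varphi\|_k^2\le\varepsilon^2/(M\Pi),$$
and their covariance is $-w/(k-1)$. It follows that $\mathbb E_0[\mathbb E_0(H_1\mid R)^2]\le2mw$.

The terms of $H_2$ are indexed by sets $I$ of at least two positions that include a switched position. They are orthogonal, with second moments at most $4v^{|I|}$. Since $kv\le\zeta^2d^2\le1$,
$$\mathbb E_0H_2^2\le4mv\big((1+v)^k-1\big)\le8mkv^2\le\frac{8md^4\zeta^4}M\le\frac{m\varepsilon^2}{M\Pi}.$$
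The last step uses $\Pi\le2^d$ and $8d^460^{4d}2^de^{-24d}\le1$. Substituting in (3) gives the constant $2\cdot2\cdot(2+1)=12$. □

## B Proofs of the Main Results

### B.1 Proof of Theorem 1

**Lower bound in (i).** Assign $a_z=1$ to $\lfloor n/2\rfloor$ classes and $a_z=2$ to the rest. Let $\xi=1\pm\eta$ with equal probabilities, where $\eta=h/3$. Compare the experiments
$$X_z=a_z,\qquad\tilde X_z=\xi_1+\dots+\xi_{a_z}.$$
For small $h$, both lie in $\mathcal S_h$. By Lemma A.1 their data agree, and the first is itself a Plackett–Luce model. Taking reciprocals of all strengths reverses every pairwise probability. Hence $1/X_z$ and $1/\tilde X_z$, which also lie in $\mathcal S_h$, agree on pairs.

For real $\alpha$, Taylor expansion gives
$$\mathbb E\tilde X_z^\alpha=a_z^\alpha\Big(1+\frac{\alpha(\alpha-1)\eta^2}{2a_z}+O_\alpha(\eta^4)\Big).$$
If $\beta\ne1$, use the original experiments and $\alpha=1/\beta$. If $K=2$, use the reciprocals and $\alpha=-1/\beta$. In both cases $\alpha(\alpha-1)\ne0$.

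The target log-odds of the two groups are bounded in terms of $\beta$. They differ between the experiments by $|\alpha(\alpha-1)|\eta^2/4+O_\beta(\eta^4)$. The targets are thus at total variation distance at least $c_\beta'h^2$. Any output is at least half this far from one of them, and Pinsker's inequality gives the bound.

**Upper bound in (i).** We adapt Lemmas B.3 and B.5 of Anonymous (2026). Let $Q_z$ be the probability that class $z$ beats class $1$. Write their reward difference as $t+W$, with $t=m_z-m_1$, and put $w=(1+e^{t+W})^{-1}$. Since $w$ decreases in $W$,
$$\frac{Q_z}{1-Q_z}=e^t\,\frac{\mathbb E[e^Ww]}{\mathbb Ew}\le e^t\,\mathbb Ee^W\le e^{t+h^2},$$
where the last step is Hoeffding's lemma. Exchanging the classes gives $|\operatorname{logit}Q_z-t|\le h^2$.

DPO on the star fits each edge, and at training temperature $\beta$ it returns $p_z\propto\rho_ze^{(\operatorname{logit}Q_z)/\beta}$. Also $0\le\beta\log\mathbb EX_z^{1/\beta}-m_z\le h^2/(2\beta)$. Thus $\log(p/p_\beta)$ has range at most $\omega=(2+\frac1{2\beta})h^2/\beta$. Hoeffding's lemma gives $\mathrm{KL}(p\|p_\beta)\le\omega^2/8$.

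**All slates in (ii).** Fill $k$ positions with independent classes $Z_i\sim\rho$. The winner lies in class $z$ with probability
$$\mathbb E\,\frac{\sum_iX_i\mathbf 1\{Z_i=z\}}{\sum_iX_i}.$$
This tends to $p_1(z)$ by the law of large numbers and bounded convergence. So the ranking laws determine $p_1$ in every experiment.

**Finite slates in (ii).** Give class $1$ a finitely supported law $\nu$ on $I=[1,e^h]$, and give all other classes strength one. Let $\Phi(\nu)$ be the finite vector of all observed ranking probabilities. It suffices to find two laws with equal $\Phi$ and different means. Suppose instead that $\Phi$ determines the mean.

Each coordinate of $\Phi$ integrates a Plackett–Luce probability against a tensor power of $\nu$. Its derivative along a signed measure $\mu$ of mass zero is $\int\Psi_\nu\,d\mu$, where we normalize $\Psi_\nu(1)=0$. The coordinates of $\Psi_\nu$ are rational functions, bounded on $(0,\infty)$ and continuous in the weights of $\nu$.

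Choose $\nu$ to maximize $q=\dim\operatorname{span}\Psi_\nu(I)$, and choose a basis $\Psi_\nu(x_1),\dots,\Psi_\nu(x_q)$ with $x_i\in I$. On $I$ write $\Psi_\nu(x)=\sum_ib_i(x)\Psi_\nu(x_i)$. Each $b_i$ is a fixed linear functional of $\Psi_\nu$, so it is rational and bounded on $(0,\infty)$.

Fix $x\in I$. Perturb $\nu$ slightly to a law $\nu'$ with support $\operatorname{supp}\nu\cup\{1,x,x_1,\dots,x_q\}$. On the simplex over this support, $\Phi$ has constant rank $q$ near $\nu'$, by continuity and maximality. Its differential at $\nu'$ annihilates
$$\delta_x-\delta_1-\sum_ib_i'(\delta_{x_i}-\delta_1),$$
where $b_i'$ are the corresponding coefficients for $\Psi_{\nu'}(x)$. By the constant rank theorem, this direction is tangent to a level set of $\Phi$, on which the mean is constant. So $x-1=\sum_ib_i'(x_i-1)$. Letting $\nu'\to\nu$ gives
$$x-1=\sum_ib_i(x)(x_i-1)\qquad(x\in I).$$
This identity of rational functions extends to $(0,\infty)$. Its right side is bounded and its left side is not, a contradiction. □

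### B.2 Proof of Theorem 2

Rankings determine $p_1$ by Section B.1, and hence the order of the means $\mathbb EX_z$. This proves sufficiency.

Conversely, suppose they determine the order under $u$. We use the von Neumann–Morgenstern uniqueness theorem: utilities that order finite lotteries identically agree up to a positive affine map. A common reward shift leaves the data unchanged, so $u(r+t)=A(t)u(r)+B(t)$. The continuous strictly increasing solutions are affine functions of $r$ or of $e^{\alpha r}$ with $\alpha\ne0$ (Aczél, 1966, §3.1). Thus $\phi(x)=u(\log x)$ is affine in $\log x$ or in $x^\alpha$.

Apply Lemma A.1 to laws on $\{1,2,3\}$, with $\xi=1\pm\eta$ equally likely. The function $\phi_\eta(a)=\mathbb E\phi(\xi_1+\dots+\xi_a)$ must order these laws as $\phi$ does. It therefore lies in the span of $1$ and $\phi$ on $\{1,2,3\}$. So does
$$\lim_{\eta\to0}\frac{\phi_\eta(a)-\phi(a)}{\eta^2}=\frac{a\phi''(a)}2.$$
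For $\alpha\ne1$, this makes $1,a^\alpha,a^{\alpha-1}$ dependent on three points. In the logarithmic case, it makes $1,\log a,1/a$ dependent. By Rolle's theorem, a nontrivial combination from either list has at most two positive zeros. Hence $\phi$ is affine in $x$. □

### B.3 Proof of Proposition 1

Write $p=p_1$ and $A=\sum_jc_j^2$, so that $(\sum_j|c_j|)^2\le JA$. For one slate, let $W_z=\sum_jc_j\mathbf 1\{\text{rank }j\text{ is in class }z\}$. Let $U_j$ be the $j$th smallest value of $F(T_i)$, and put $S_j=-\log(1-U_j)$. Given these uniform order statistics, the ranked labels are independent with probabilities $p_zg_z(U_j)$.

The variable $S_j$ is a sum of independent exponentials of rates $K,\dots,K-j+1$. For $j\le J$ these rates are at least $K/2$, and so
$$\mathbb Ee^{4\Lambda S_j}\le e^{16\Lambda J/K}\le2,\qquad\operatorname{Var}S_j\le\frac{4J}{K^2},\qquad\mathbb E(S_j-\mathbb ES_j)^4\le9(\operatorname{Var}S_j)^2.\tag{4}$$

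**Bias.** The beta moments are $\mathbb EU_j^m=\prod_{i<m}\frac{j+i}{K+1+i}$. For the polynomial $P$ of Lemma A.3, $\mathbb EP(U_j)$ is therefore a polynomial in $j$ of degree $<D$, with value one at $j=0$. By (2), $\sum_jc_j\mathbb EP(U_j)=1$.

Also $\mathbb EU_j^{2D}\le(2J/K)^{2D}$. Cauchy–Schwarz and (4) give
$$\mathbb E|g_z(U_j)-P(U_j)|\le7\sqrt2\,(16\Lambda J/K)^D\le10\cdot3^{-D}.$$
Consequently $\sum_z(\mathbb EW_z-p_z)^2/p_z\le100JA\,9^{-D}$.

**Variance.** Since $g_z\le e^{\Lambda s}$, the expected conditional variance of $W_z$ is at most $2Ap_z$. By Lemma A.3(a), the values of $g_z$ at $s$ and $s'$ differ by at most $\Lambda e^{\Lambda\max(s,s')}|s-s'|$. Take $s=S_j$ and $s'=\mathbb ES_j$. Cauchy–Schwarz and (4) give
$$\operatorname{Var}g_z(U_j)\le\Lambda^2\cdot2\cdot3\operatorname{Var}S_j\le24\Lambda^2J/K^2.$$
By Minkowski's inequality, the conditional mean of $W_z$ has variance at most $24p_z^2A(\Lambda J/K)^2\le p_z^2A$. Hence $\sum_z\operatorname{Var}(W_z)/p_z\le3nA$.

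**Conversion to regret.** Let $\bar W$ be the average over the slates, and put $w_z=(\bar W_z)_+$. Since $\sum_z\bar W_z=\sum_jc_j=1$, the total $t=\sum_zw_z$ is at least one. Then
$$\mathrm{KL}(\hat p\|p)\le t\,\mathrm{KL}(\hat p\|p)+t\log t-t+1=\sum_z\Big(w_z\log\frac{w_z}{p_z}-w_z+p_z\Big)\le\sum_z\frac{(\bar W_z-p_z)^2}{p_z}.$$
Take expectations and insert the bias and variance bounds. □

### B.4 Proof of Theorem 3

**Upper bound.** Only $L\ge1$ and $K\ge400\Lambda L$ are needed. Take $J=\lfloor K/(48\Lambda)\rfloor$ and $D=\lceil L\rceil$. Then $J\ge K/(96\Lambda)\ge2D$ and $J9^{-D}\le Je^{-L}\le n/(48N)$. Proposition 1 gives
$$\mathbb E\,\mathrm{Reg}_1(\hat p)\le\frac{6n}N\big(e^{768\Lambda L^2/K}-1\big).$$
For $\mathcal B_\Lambda$, apply this with $2\Lambda$ in place of $\Lambda$.

**The hard experiments.** Put $d=\lfloor L/25\rfloor\ge L/50$. Choose $\lambda=\Lambda$ for $\mathcal E_\Lambda$ and $\lambda=\Lambda/(3d)$ for $\mathcal B_\Lambda$. In both cases $M\ge1$ and $\lambda d\le K$. Set
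$$\varepsilon^2=\frac{nM\Pi}{72NK}\le\frac{d^22^de^{-L}}{72}\le e^{-24d}.$$
Lemma A.6 applies. With the first choice of $\lambda$, both laws satisfy
$$\mathbb E[Xe^{X/\Lambda}]\le e^{1/\Lambda}\big(1+60^d\varepsilon e^{2d}\big)\le2\le2\,\mathbb EX.$$
With the second, they are supported in $[1,1+2\Lambda/3]\subset[1,\Lambda]$.

Form $n_0=\lfloor n/2\rfloor\ge n/3$ disjoint pairs of classes. For $\sigma\in\{\pm\}^{n_0}$, give pair $i$ the laws $(\nu_{\sigma_i},\nu_{-\sigma_i})$. A leftover class receives $\nu_-$. The sum of mean strengths is independent of $\sigma$ and at most $2n$. The target masses in pair $i$ therefore differ by at least $\varepsilon/(8n)$, with sign $\sigma_i$.

**Adaptive learners.** We follow Assouad's method. Let $P_\sigma$ be the law of the transcript, and let $\sigma^i$ be $\sigma$ with coordinate $i$ reversed. Each slate position belongs to at most one pair. The KL chain rule and Lemma A.6 give, for every $\sigma$,
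$$\frac1{n_0}\sum_i\mathrm{KL}(P_\sigma\|P_{\sigma^i})\le\frac{12NK\varepsilon^2}{n_0M\Pi}\le\frac12.$$
By Pinsker's and Jensen's inequalities, the average total variation distance between neighbours is at most $1/2$. For uniform $\sigma$, any guess of the signs thus makes at least $n_0/4$ errors in expectation.

Guess $\sigma_i$ from the order of the two masses that the learner assigns to pair $i$. Each error contributes at least $\varepsilon/(8n)$ to $\|\hat p-p_1\|_1$. Thus $\mathbb E\|\hat p-p_1\|_1\ge\varepsilon/96$, and Pinsker's inequality gives expected regret at least $\varepsilon^2/(2\cdot96^2)$.

Finally, put $\theta=M/K$. Since $\lambda d\le K$, we have $\Pi\ge\exp\big(\sum_{l\le d}l\lambda/(2K)\big)\ge e^{\theta/4}$. Therefore
$$\varepsilon^2\ge\frac n{72N}\,\theta e^{\theta/4}\ge\frac n{72N}\big(e^{\theta/4}-1\big).$$
The two choices of $\lambda$ give $\theta\ge\Lambda L^2/(2500K)$ and $\theta\ge\Lambda L/(150K)$, respectively. □

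### B.5 Proof of Corollary 1

The minimax value is nonincreasing in $K$. For sufficiency, replace $K$ by $\min\{K,\lceil\log^2N\rceil\}$. Then $L\sim\log N$, and the upper bound of Theorem 3 gives both claims.

For necessity, first suppose $K\le\kappa\log N$ along a subsequence. We may take $\kappa\ge1600\Lambda$ and increase $K$ to $\lceil\kappa\log N\rceil$. Theorem 3 then gives regret at least $N^{-1+c'}$ for some $c'>0$ and all large $N$ in the subsequence.

If instead $K=o(\log^2N)$ along a subsequence, increase $K$ to $\max\{K,\lceil1600\Lambda\log N\rceil\}$. Then $\Lambda L^2/K\to\infty$, and so $N\mathcal R_{N,K}(\mathcal E_\Lambda)\to\infty$ along that subsequence. □
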